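# THE ROUND-TRIP ELLIPSOID: BANDITS WITH KNOWN LOG-CONCAVE VECTOR NOISE IN ANY OUTCOME DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which each action returns an outcome in $\mathbb R^q$, the reward is a known linear functional $\mu$ of that outcome, and the noise is i.i.d. with a known log-concave law. Send $Z\sim\mathcal N(0,S)$ through the noise and reconstruct it by its conditional mean. For every $n>1$, exactly one covariance $S_n\succ0$ gives a reconstruction of covariance $S_n/n$. We call it the *round-trip ellipsoid*. Put $r_1=1$ and $r_n=\min\{1,(\mu^\top S_n\mu)^{1/2}\}$.

Take whitened outcomes, $d$-dimensional features, horizon $T\ge d$, mean rewards in $[-1,1]$, parameter norm at most $B$, and at most $K$ candidates per round, fixed in advance. We prove: (i) regret $d\max_{n\le T/d}nr_n$ is attainable up to a factor polylogarithmic in $qTKB$; (ii) for every such noise law and every $\mu$, this is optimal up to a factor polylogarithmic in $qT$, provided $d\ge C\log^4(8qT)$ and $B\ge20\sqrt d(\sqrt q+1/\|\mu\|)$. The gap between the bounds contains no power of $q$, so the characterization remains informative when outcomes have more coordinates than there are rounds. For unit $\mu$ the rate is $\sqrt{dT}$ under Gaussian noise, $\min\{\sqrt{dT},d\sqrt q\}$ under noise uniform on a ball, and $d$ under noise uniform on a cube or simplex. The two-point Hellinger modulus does not determine the rate.

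## 1 Introduction

A learner that sees a whole outcome vector can use the other coordinates to cancel noise in the reward. To do so it must also learn their means, and there may be more of these than observations. We show that one round trip through the noise $e$ measures the net gain. The forward leg adds the noise, the inverse leg takes a conditional mean, and we ask for the Gaussian input of which a fraction $1/n$ comes back in every direction:

$$
\operatorname{Cov}\big(\mathbb E[Z\mid Z+e]\big)=\frac{S_n}{n},\qquad Z\sim\mathcal N(0,S_n). \tag{1}
$$

In the setting of Section 2, and up to logarithms, about $dn$ observations buy reward accuracy $(\mu^\top S_n\mu)^{1/2}$.

The question comes from *Round-Trip Residual UCB* (Anonymous, 2027), which trains forward and inverse ridge heads on lifted vector outcomes. Its reward prediction depends on the outcomes only through the scalar rewards, and under noise its regret bounds are worse than those of an ordinary width bonus. It thus leaves open what the rest of the outcome is worth. We answer this for frozen features and known i.i.d. log-concave noise.

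**Contributions.**

1. *The fixed point* (Theorem 1): equation (1) has a unique solution for every log-concave density and every $n>1$.
2. *Upper bound* (Theorem 2): for finite oblivious candidate sets, a store-once elimination algorithm has regret $\widetilde O(d\max_n nr_n)$.
3. *Lower bound* (Theorem 3): the same quantity is a lower bound, up to logarithms, for each noise law and each reward direction, when $d$ is at least polylogarithmic and the norm bound $B$ is large enough. The main step (Proposition 1) shows that unknown coefficients *shared by all observations* hide a shift almost as well as independent Gaussian noise would.
4. *Instantiation* (Section 6): explicit rates for four noise laws, a separation between vector and scalar feedback, and two problems with comparable Hellinger moduli whose regrets differ by $\widetilde\Theta(\sqrt q)$ at long horizons.

For $q=1$, equation (1) is due to Bean et al. (2013), who obtained it as the asymptotic error of optimal M-estimation with Gaussian design. Gupta et al. (2022; 2023) use Gaussian smoothing and smoothed Fisher information for finite-sample location estimation, including bounds on the norm of a multivariate error. Compton and Valiant (2025) study when the Hellinger modulus is attainable for a scalar location. In bandits, Auer (2002) and Chu et al. (2011) obtain $\widetilde O(\sqrt{dT})$ regret for oblivious finite candidate sets, and we use their layered elimination. Xu and Li (2026) obtain logarithmic regret for bounded scalar noise with known tight bounds. What is new here is a two-sided, finite-sample bound for each direction of a multivariate law, with only logarithmic loss in $q$.

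The lower bound borrows two ideas. Bounding the Fisher information of a marginal by a transport field is due to Ball, Barthe and Naor (2003). The multiscale Hessian process and its linearized flow come from stochastic localization (Eldan, 2013; Mikulincer and Shenfeld, 2024).

## 2 Setup and Assumptions

### 2.1 Model and algorithm

In round $t\le T$ a set $\mathcal X_t\subset\mathbb R^d$ is revealed. The learner chooses $x_t\in\mathcal X_t$ and observes

$$
y_t=Ax_t+e_t\in\mathbb R^q .
$$

The matrix $A$ is unknown. The mean reward of $x$ is $\mu^\top Ax$ for a known $\mu\ne0$, and

$$
\operatorname{Reg}(T)=\sum_{t\le T}\Big[\max_{x\in\mathcal X_t}\mu^\top Ax-\mu^\top Ax_t\Big].
$$

Let $\operatorname{Reg}^\star$ be the minimax expected regret over the instances allowed by A2–A3 below, with the noise law and $\mu$ held fixed. The benchmark is

$$
\mathcal R:=d\max_{n\in\mathbb N,\ 1\le n\le T/d}n\,r_n,\qquad r_1:=1,\quad r_n:=\min\{1,\|\mu\|_{S_n}\}\ \ (n\ge2), \tag{2}
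$$

where $\|\mu\|_S^2=\mu^\top S\mu$. We write $\ell=\log(8qT)$ and $L=\log(8qTKB)$. The letters $c,C$ denote positive absolute constants.

For $S\succ0$, let $e^{-V_S}$ be the density of $Y=e+Z$, where $Z\sim\mathcal N(0,S)$ is independent of $e$. Its Fisher information matrix is

$$
J(S):=\mathbb E\,\nabla V_S(Y)\nabla V_S(Y)^\top=\mathbb E\,\nabla^2V_S(Y).
$$

Differentiating the convolution gives $\mathbb E[Z\mid Y]=S\nabla V_S(Y)$. Hence (1) is equivalent to

$$
nJ(S_n)=S_n^{-1}. \tag{3}
$$

The algorithm has one level for each $n\in\{2,4,8,\dots\}$ with $n\le T/d$. Set $\lambda=e^{-C_0L}$, $\tau_n=1/(C_1nL)$ and $\beta_n=\sqrt L\,\|\mu\|_{S_n}$, where $C_0$ and then $C_1$ are sufficiently large absolute constants. Level $n$ keeps a matrix $G_n$, initially $\lambda I$, an anchor $\Xi_n\in\mathbb R^{q\times d}$ with independent $\mathcal N(0,1/\lambda)$ entries, and stored pairs $(x_s,\bar y_s)$.

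Let $e^{-\bar V_n}$ be the density of $S_n^{-1/2}e+\mathcal N(0,I)$. The head $\widehat M_n$ is the mean of the probability density on $\mathbb R^{q\times d}$ proportional to

$$
\exp\Big(-\tfrac\lambda2\|M-\Xi_n\|_F^2-\sum_s\bar V_n(\bar y_s-Mx_s)\Big). \tag{4}
$$

It predicts $\widehat r_n(x)=\mu^\top S_n^{1/2}\widehat M_nx$.

**Algorithm 1** Round-Trip Elimination (round $t$; ties are broken by a fixed rule)

1. Set $\mathcal A\leftarrow\mathcal X_t$. Apply lines 2–3 to the levels in increasing order.
2. If some $x\in\mathcal A$ has $x^\top G_n^{-1}x>\tau_n$, play it. **Store once**, at level $n$ only, the pair $(x,\ S_n^{-1/2}y_t+\mathcal N(0,I))$, using a fresh Gaussian. Add $\tau_nxx^\top/(x^\top G_n^{-1}x)$ to $G_n$ and end the round.
3. Otherwise delete from $\mathcal A$ every $x$ with $\widehat r_n(x)<\max_{\mathcal A}\widehat r_n-2\beta_n$.
4. If no level ended the round, play any member of $\mathcal A$.

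### 2.2 Assumptions

**A1 (Known noise).** The $e_t$ are i.i.d. with a known log-concave density, mean zero and covariance $I$.

**A2 (Oblivious candidates).** The sets $\mathcal X_t$ are fixed before play and revealed one at a time. Each is a nonempty subset of the unit ball with at most $K$ elements. Also $K\ge2$ and $T\ge d$.

**A3 (Boundedness).** $\|A\|_F\le B$ for a known $B\ge1$, and $|\mu^\top Ax|\le1$ for all candidates.

**A4 (Lower bound only).** $d\ge C\ell^4$ for a sufficiently large absolute $C$, and $B\ge20\sqrt d\,(\sqrt q+1/\|\mu\|)$.

*Remarks.* Covariance $I$ is a choice of outcome coordinates, after which $\|\mu\|$ is the standard deviation of the reward noise. The noise need not be smooth, symmetric or independent across coordinates. The condition on $B$ ensures that the norm bound does not reveal the means of the other coordinates.

## 3 The Fixed Point

The first two lemmas hold for any log-concave density. Write $V_u$ for $V_{uI}$. Let $W$ be a standard Brownian motion independent of $e$, and put $Y(u)=e+W(u)$ and $H(u)=\nabla^2V_u(Y(u))$.

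**Lemma 1 (Smoothed curvature).**

*(a) At every point, $0\preceq\nabla^2V_u\prec I/u$ and, for all $h\in\mathbb R^q$,*

$$
\|\nabla^3V_u[h]\|_F^2\le4u^{-2}\,h^\top\nabla^2V_u\,h. \tag{5}
$$

*The spatial derivatives of each order at least two are bounded, uniformly over $u\ge u_0>0$.*

*(b) As $u$ decreases, $H(u)$ is a martingale plus the drift $H(u)^2\,|du|$, in the filtration generated by $(Y(u'))_{u'\ge u}$.*

*(c) $J$ is nonincreasing in the semidefinite order, $J(S)\succeq(\operatorname{Cov}e+S)^{-1}$, and $u\mapsto uJ(uS)$ is strictly increasing.*

*Proof.* (a) Condition on $Y(u)=y$, and let $X$ be $e/\sqrt u$ minus its conditional mean. Its potential is $1$-strongly convex. Differentiating the convolution gives

$$
\nabla^2V_u=\frac{I-\operatorname{Cov}X}{u},\qquad \nabla^kV_u=-u^{-k/2}\operatorname{cum}_k(X)\quad(k\ge3),
$$

where $\operatorname{cum}_k$ is the $k$th cumulant tensor. By Fact A.1, the bilinear form $\mathcal D(f,g)=\mathbb E\langle\nabla f,\nabla g\rangle-\operatorname{Cov}(f,g)$ is positive semidefinite. In particular $0\prec\operatorname{Cov}X\preceq I$, and the cumulants are bounded by Fact A.2.

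Take $f=h^\top X$ and $g=X^\top MX$ with $M$ symmetric. Then

$$
\mathcal D(f,g)=-\mathbb E[fg],\qquad \mathcal D(f,f)=u\,h^\top\nabla^2V_uh,\qquad \mathcal D(g,g)\le4\|M\|_F^2 .
$$

Cauchy–Schwarz for $\mathcal D$, maximized over $\|M\|_F=1$, gives (5).

(b) The heat equation reads $\partial_uV=\frac12\Delta V-\frac12\|\nabla V\|^2$. Its Hessian $H$ therefore satisfies $\partial_uH=\frac12\Delta H-\nabla V\cdot\nabla H-H^2$. Itô's formula along the reversed process of Fact A.5 gives drift $-\partial_uH-\nabla V\cdot\nabla H+\frac12\Delta H=H^2$. The stochastic integral is a martingale by (a).

(c) Adding independent noise replaces the score by its conditional expectation, so $J$ is nonincreasing. The second claim is the Cramér–Rao inequality. By (b),

$$
\tfrac{d}{du}\big[uJ(uI)\big]=\mathbb E\big[H(u)-uH(u)^2\big].
$$

This is positive definite because $0\preceq uH\prec I$ and $\mathbb EH\succ0$. Apply this to $S^{-1/2}e$. □

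**Lemma 2 (Small shifts).** *If $\operatorname{Cov}e\succeq I$, then $\operatorname{TV}(e,e+v)\le Cq\|v\|$ for all $v$.*

*Proof.* Whitening does not lengthen $v$, so assume the density $p$ is centered and isotropic. We may assume $0<\alpha:=9\|v\|<1$. For $x\in\{0,v/\alpha\}$, log-concavity and Fact A.2 give

$$
p((1-\alpha)z+\alpha x)\ge p(z)^{1-\alpha}p(x)^\alpha\ge e^{-Cq\alpha}p(z).
$$

Thus $\int\min\{p(w),p(w+v)\}\,dw\ge e^{-Cq\alpha}(1-\alpha)^q\ge1-(C+1)q\alpha$. □

**Theorem 1 (Round-trip ellipsoid).** *Under A1, for every $n>1$, equation (1) has a unique positive definite solution, and*

$$
c\,q^{-3}n^{-4}I\preceq S_n\preceq\frac{I}{n-1}. \tag{6}
$$

*Proof.* *Step 1 (uniqueness).* Let $F(S)=J(S)^{-1}/n$. By Lemma 1(c), $F$ preserves order and $F(tS)\prec tF(S)$ for $t>1$. These two properties also make $F$ continuous. Suppose $S,S'$ are fixed points and the least $t$ with $S\preceq tS'$ exceeds $1$. Then $S=F(S)\preceq F(tS')\prec tS'$, contradicting minimality. So $S\preceq S'$, and by symmetry $S=S'$.

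*Step 2 (a lower barrier).* Let $\gamma,\gamma'$ be independent standard Gaussians and $a$ a unit vector. Put $Y=e+\sqrt u\gamma$, $Y'=e+\sqrt u\gamma'$ and $\phi(Y)=\mathbb E[a^\top\gamma\mid Y]$. Then

$$
u\,a^\top J(uI)a=\mathbb E\big[a^\top\gamma\,\phi(Y)\big]-\mathbb E\big[a^\top\gamma\,\phi(Y')\big],
$$

since the last term is zero. Both integrands have second moment at most $3$. By Lemma 2, the laws of $(\gamma,Y)$ and $(\gamma,Y')$ are within $Cq^{3/2}\sqrt u$ in total variation. By Cauchy–Schwarz the difference is at most $C(q^{3/2}\sqrt u)^{1/2}$. For $u=cq^{-3}n^{-4}$ this is at most $1/n$, so $F(uI)\succeq uI$.

*Step 3 (existence).* Cramér–Rao gives $F(I/(n-1))\preceq I/(n-1)$. The iterates of $F$ from $I/(n-1)$ therefore decrease and stay above $uI$. Their limit is a fixed point satisfying (6). □

## 4 The Upper Bound

The head has $qd$ parameters, but we need the curvature of (4) only at the true parameter. There it is a sum of independent bounded matrices, and controlling it costs $\log(qd)$.

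**Lemma 3 (Forward error).** *Fix a level $n$ with at most $T$ deterministic stored inputs $x_s$ in the unit ball. Suppose $G=\lambda I+\sum_sw_sx_sx_s^\top$, with $0\le w_s\le1$ and $w_sx_s^\top G^{-1}x_s\le\tau_n$. Under A1 and A3, every fixed $x$ with $x^\top G^{-1}x\le\tau_n$ satisfies*

$$
\Pr\big(|\widehat r_n(x)-\mu^\top Ax|>\beta_n\big)\le3e^{-3L}.
$$

*Proof.* Put $\delta=e^{-3L}$ and $\bar A=S_n^{-1/2}A$. The stored outcomes are $\bar y_s=\bar Ax_s+\bar e_s$, with $\bar e_s$ i.i.d. of density $e^{-\bar V_n}$. By Lemma 1(a) and (3), the matrices $H_s=\nabla^2\bar V_n(\bar e_s)$ satisfy

$$
0\preceq H_s\preceq I,\qquad \mathbb EH_s=I/n. \tag{7}
$$

*Step 1 (recentering the anchor).* By (6), $\|\bar A\|_F\le CBq^{3/2}T^2$. Replacing the anchor by $\bar A+\Xi_n$ changes its law by at most $\sqrt\lambda\|\bar A\|_F\le\delta$ in total variation, if $C_0$ is large. Make this replacement.

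The anchor and outcomes together now equal $\mathcal L\bar A+\zeta$. Here $\mathcal LM=(M,(Mx_s)_s)$ is injective, and $\zeta=(\Xi_n,(\bar e_s)_s)$ has a log-concave density $e^{-\mathcal V}$.

*Step 2 (the error is a conditional fluctuation).* Write $\zeta=\mathcal L\xi+\zeta^\perp$, with $\zeta^\perp$ orthogonal to the range of $\mathcal L$. The density (4) is proportional to $\exp(-\mathcal V(\mathcal L(\bar A+\xi-M)+\zeta^\perp))$. Under it, $\bar A+\xi-M$ has the conditional law of $\xi$ given $\zeta^\perp$. Hence

$$
\widehat M_n-\bar A=\xi-\mathbb E[\xi\mid\zeta^\perp].
$$

This conditional law is log-concave. The Hessian of its potential at the realized $\xi$ is $\mathcal H=\lambda I+\sum_sH_s\otimes x_sx_s^\top$. Fact A.1 gives $\operatorname{Cov}(\xi\mid\zeta^\perp)\preceq\mathbb E[\mathcal H^{-1}\mid\zeta^\perp]$.

*Step 3 (curvature).* Let $\Gamma=(I\otimes G)/n$. The matrix $\mathcal H$ dominates $\frac\lambda nI+\sum_sw_sH_s\otimes x_sx_s^\top$, whose mean is $\Gamma$ by (7). After conjugation by $\Gamma^{-1/2}$, each random summand has norm at most $n\tau_n=1/(C_1L)$. By Fact A.3, the event $\mathcal E=\{\mathcal H\not\succeq\Gamma/2\}$ has probability at most $2qd\,e^{-C_1L/12}$.

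Always $\mathcal H\succeq\lambda I\succeq\frac\lambda{2T}\Gamma$. Therefore

$$
\operatorname{Cov}(\xi\mid\zeta^\perp)\preceq\Big(2+\frac{2T}\lambda\Pr(\mathcal E\mid\zeta^\perp)\Big)\Gamma^{-1}.
$$

For large $C_1$, Markov's inequality makes this at most $3\Gamma^{-1}$ outside an event of probability $\delta$.

*Step 4 (reward).* Off that event, the prediction error is conditionally centered and log-concave, with variance at most $3n\tau_n\|\mu\|_{S_n}^2$. By Fact A.2, its absolute value exceeds $(3L+1)\sqrt{3/(C_1L)}\,\|\mu\|_{S_n}$ with probability at most $\delta$. This threshold is at most $\beta_n$ when $C_1\ge48$. □

**Theorem 2 (Upper bound).** *Under A1–A3, Algorithm 1 satisfies $\mathbb E\operatorname{Reg}(T)\le CL^{7/2}\mathcal R$.*

*Proof.* If $T<2d$, the regret is at most $4d\le4\mathcal R$. Assume $T\ge2d$.

*Step 1 (independence).* Give each level its own i.i.d. sequence of noise vectors, consumed in order as it stores pairs. This leaves the law of the process unchanged. By A2, the rounds that reach level $n$, their active sets, and the inputs stored there depend only on the randomness of the lower levels.

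Conditionally on that randomness, Lemma 3 applies. Its weight conditions hold by line 2 and because $G_n$ only increases. A union bound over at most $T^2K$ triples shows that every prediction used in line 3 is accurate to $\beta_n$. The exceptional event contributes at most $6T^3Ke^{-3L}\le1$ to the expected regret.

*Step 2 (elimination).* On the good event an optimal action is never deleted. Every survivor of level $n$ has regret at most $\min\{2,4\beta_n\}\le4\sqrt L\,r_n$.

*Step 3 (counting).* Each pair stored at level $n$ multiplies $\det G_n$ by $1+\tau_n$, and $\lambda I\preceq G_n\preceq2TI$. The level therefore stores at most $2d\log(2T/\lambda)/\tau_n\le CdnL^2$ pairs. Each costs at most $4\sqrt L\,r_{n/2}$; for $n=2$ this holds because $r_1=1$.

Thus each of the at most $2L$ levels costs $CL^{5/2}\mathcal R$. The top level $n$ satisfies $T\le2dn$, so the rounds that reach line 4 cost at most $8\sqrt L\,\mathcal R$ in total. □

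## 5 The Lower Bound

Algorithm 1 blurs its observations. A competitor may use the raw outcomes, whose Fisher information can be infinite, so Cramér–Rao does not apply directly. We instead let unknown columns of $A$ supply the blur. There are far fewer columns than observations, but at each scale only the curved directions of each observation need to be blurred. The next lemma says that random inputs keep those directions from interfering.

Let $x_1,\dots,x_N$ be independent and uniform on $\{\pm m^{-1/2}\}^m$, with $N\le T$. Define $\mathsf X:\mathbb R^{q\times m}\to(\mathbb R^q)^N$ by $\mathsf XU=(Ux_j)_j$. For $\epsilon>0$ and $\kappa\in(0,1]$, consider the conditions

$$
N\epsilon\le\kappa m/\ell^3,\qquad m\ge\ell^4/\kappa^2. \tag{8}
$$

**Lemma 4 (Incoherence).** *Let $Q_1,\dots,Q_N$ be independent $q\times q$ matrices, independent of the inputs, with $0\preceq Q_j\preceq I$ and $\mathbb EQ_j\preceq\epsilon I$. Put $\mathbf Q=\operatorname{diag}(Q_j)$. Under (8), with probability at least $1-e^{\ell-\ell/(6\kappa)}$,*

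$$
\big\|\mathbf Q^{1/2}\mathsf X\mathsf X^\top\mathbf Q^{1/2}-\mathbf Q\big\|_{\rm op}\le1/\ell .
$$

*Proof.* Let $R=\kappa m/\ell^3\ge\ell/\kappa$. Fact A.3, applied to $Q_j/R$, gives $\|\sum_jQ_j\|_{\rm op}\le2R$ except with probability $2qe^{-R/3}$. Condition on such a $\mathbf Q$.

Let $\Lambda_k\in\mathbb R^{Nq\times q}$ stack the blocks $x_{jk}Q_j^{1/2}$. Then $\mathbf Q^{1/2}\mathsf X\mathsf X^\top\mathbf Q^{1/2}=\sum_{k\le m}\Lambda_k\Lambda_k^\top$. The summands are independent, have mean $\mathbf Q/m$, and have norm $\|\sum_jQ_j\|_{\rm op}/m\le2\kappa/\ell^3$. Fact A.3 with deviation $1/\ell$ bounds the failure probability by $2Nq\,e^{-\ell/(6\kappa)}$. Add the two probabilities. □

**Proposition 1 (Shared coefficients hide a shift).** *There are absolute constants $C,\kappa_0$ with the following property. Let $e$ be log-concave with $\operatorname{Cov}e\succeq I$ and $J(I)\preceq\epsilon I$, where $\epsilon\ge1/T$. Assume (8) for some $\kappa\le\kappa_0$, and fix $g=(g_j)\in(\mathbb R^q)^N$.*

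*Let $\sigma_j$ be uniform signs, $\Theta\in\mathbb R^{q\times m}$ a standard Gaussian matrix, and $e_j$ copies of $e$, all independent of each other and of the inputs. Let $P_\theta$ be the law of $(x_j,\sigma_j,y_j)_{j\le N}$, where*

$$
y_j=\sigma_j(\theta g_j+\Theta x_j)+e_j .
$$

*Then $\operatorname{TV}(P_1,P_{-1})\le C\ell\sqrt\epsilon\,\|g\|+1/8$.*

*Proof.* *Step 1 (negligible smoothing).* Let $Y_j(u)=e_j+W_j(u)$, with independent Brownian motions $W_j$. Put $u_0=e^{-C_2\ell}$ and $\tilde e_j=Y_j(u_0)$. By Lemma 2, replacing all $e_j$ by $\tilde e_j$ changes each $P_\theta$ by at most $CNq^{3/2}\sqrt{u_0}$. Fix the absolute constant $C_2$ so that this is at most $1/16$, and make the replacement. Constants below may depend on $C_2$, but not on $\kappa$.

*Step 2 (splitting the shift).* We divide $g$ into a part absorbed by $\Theta$ and a part absorbed by the noise. Let $\mathbf H(u)=\operatorname{diag}(\nabla^2V_u(Y_j(u)))$. Solve, from $u=1$ down to $u_0$,

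$$
U(1)=0,\qquad -U'(u)=\mathsf X^\top f(u),\qquad h:=g-\mathsf XU,\quad f:=\mathbf Hh. \tag{9}
$$

The solution does not involve the signs or $\Theta$. It is adapted to the backward filtration generated by the inputs and all $Y_j(u')$ with $u'\ge u$.

Since $\mathsf X^\top\mathbf H\mathsf X\succeq0$, the homogeneous part of (9) contracts as $u$ decreases. With $\|\mathsf X\|_{\rm op}\le\sqrt N$ and $\mathbf H\preceq I/u$, this gives $\|U\|_F\le\sqrt N\|g\|\log(1/u_0)$. In particular, deterministically,

$$
\|f(u)\|^2\le e^{C\ell}\|g\|^2 . \tag{10}
$$

*Step 3 (energy).* Define

$$
\varphi(u)=\mathbb E\,h^\top\mathbf Hh,\qquad \Psi(u)=\varphi(u)+\int_u^1\mathbb E\|U'(s)\|_F^2\,ds .
$$

By Lemma 1(b) and (9), $-\varphi'=\mathbb E\|f\|^2-2\mathbb E\|\mathsf X^\top f\|^2$. With $\mathbf Q=u\mathbf H(u)$ it follows that

$$
-\Psi'(u)=\mathbb E\big[\|f\|^2-\|\mathsf X^\top f\|^2\big]
=\frac1u\,\mathbb E\Big\langle\mathbf H^{1/2}h,\big(\mathbf Q-\mathbf Q^{1/2}\mathsf X\mathsf X^\top\mathbf Q^{1/2}\big)\mathbf H^{1/2}h\Big\rangle .
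$$

The blocks of $\mathbf Q$ have mean $uJ(uI)\preceq J(I)\preceq\epsilon I$ by Lemma 1(c). So Lemma 4 applies at each fixed $u$. On its exceptional event use (10). For small $\kappa_0$, that event contributes at most $\|g\|^2/T\le\epsilon\|g\|^2$. Thus

$$
-\Psi'(u)\le\frac{\Psi(u)}{\ell u}+\epsilon\|g\|^2,\qquad\Psi(1)\le\epsilon\|g\|^2 .
$$

Grönwall's inequality gives $\Psi\le2u_0^{-1/\ell}\epsilon\|g\|^2=2e^{C_2}\epsilon\|g\|^2$ on $[u_0,1]$. Consequently

$$
\sup_u\varphi(u)+\mathbb E\|U(u_0)\|_F^2\le C\epsilon\|g\|^2 . \tag{11}
$$

*Step 4 (Jacobian).* Hold fixed the inputs, the signs and the increments $W_j(u)-W_j(u_0)$. These are independent of $(\Theta,\tilde e)$. Regard $U$ as a function of $\tilde e$, with Jacobian $\nabla U$. Let $\mathsf X_\sigma U=(\sigma_jUx_j)_j$ and $E(u)=\nabla U(u)\,\mathsf X_\sigma$. Differentiating (9) gives

$$
-E'=-\mathsf X^\top\mathbf H\mathsf X\,E+\sum_j\sigma_jD_j\otimes x_jx_j^\top,\qquad D_j:=\nabla^3V_u(Y_j(u))[h_j],
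$$

with $E(1)=0$. The $D_j$ and $x_j$ do not depend on the signs, so cross terms vanish in expectation. Since $\|x_j\|=1$, inequality (5) yields

$$
\mathbb E\Big\|\sum_j\sigma_jD_j\otimes x_jx_j^\top\Big\|_F^2=\sum_j\mathbb E\|D_j\|_F^2\le\frac{4\varphi(u)}{u^2}.
$$

The homogeneous part again contracts. By Minkowski's inequality and (11),

$$
\big(\mathbb E\|E(u_0)\|_F^2\big)^{1/2}\le\int_{u_0}^1\frac{2\sqrt{\varphi(u)}}u\,du\le C\ell\sqrt\epsilon\,\|g\|. \tag{12}
$$

*Step 5 (integration by parts).* On the space of $(\Theta,\tilde e)$, whose potential is $\frac12\|\Theta\|_F^2+\sum_jV_{u_0}(\tilde e_j)$, consider the vector field

$$
v=\big(U(u_0),\ (\sigma_jh_j(u_0))_j\big).
$$

It is smooth and bounded, with bounded derivatives, by Lemma 1(a). Moving along $v$ changes $y_j$ at rate $\sigma_j(Ux_j+h_j)=\sigma_jg_j$, exactly as increasing $\theta$ does.

The field does not depend on $\Theta$, and its $\tilde e$-component has Jacobian $-\mathsf X_\sigma\nabla U$. By cyclicity of the trace,

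$$
\operatorname{tr}\big((\nabla v)^2\big)=\operatorname{tr}\big(E(u_0)^2\big)\le\|E(u_0)\|_F^2 .
$$

Let $\partial^*v$ be the weighted divergence of Fact A.4. That fact, with (11) and (12), gives

$$
\mathbb E(\partial^*v)^2\le\mathbb E\|U(u_0)\|_F^2+\varphi(u_0)+\mathbb E\|E(u_0)\|_F^2\le C\ell^2\epsilon\|g\|^2 .
$$

Let $\phi$ be a function of the data with $|\phi|\le1$, smooth in $y$ with bounded gradient. Then

$$
\Big|\frac d{d\theta}\mathbb E_\theta\phi\Big|=\big|\mathbb E[\phi\,\partial^*v]\big|\le C\ell\sqrt\epsilon\,\|g\|.
$$

Such functions determine total variation. Integrate over $\theta\in[-1,1]$ and undo Step 1. □

**Theorem 3 (Lower bound).** *Under A1–A4, for every noise law and every $\mu\neq0$, $\operatorname{Reg}^\star\ge c\,\ell^{-7/2}\mathcal R$. Hence*

$$
c\,\ell^{-7/2}\,\mathcal R\ \le\ \operatorname{Reg}^\star\ \le\ C\,L^{7/2}\,\mathcal R .
$$

*Proof.* Let $\mathbf b_i$ denote coordinate vectors. In both constructions below, unused rounds have candidate set $\{0\}$. Fix $n\le T/d$ and a small absolute constant $\kappa\le\kappa_0$. We show that $\operatorname{Reg}^\star\ge c\ell^{-7/2}dnr_n$.

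*Step 1 (small $n$).* Offer $\{0,\mathbf b_i\}$ in round $i\le d$. Let $A=\mu\theta^\top/\|\mu\|^2$ with $\theta$ uniform on $\{\pm1\}^d$, which is admissible by A4. The sign $\theta_i$ is independent of the history before round $i$, so $\operatorname{Reg}^\star\ge d/2$. This handles $n<\ell^3/\kappa$.

*Step 2 (the instance).* For larger $n$, put $m=\lfloor d/2\rfloor$, $k=\lfloor\kappa n/\ell^3\rfloor$, $N=mk$ and $\epsilon=1/n$. Then $N\le T$, and (8) holds by A4.

Choose $t\in(0,1]$ so that $S=tS_n$ has $\|\mu\|_S=\rho:=r_n/(6\sqrt\ell)$. By (6), $S\preceq I$. By Lemma 1(c) and (3), $S^{1/2}J(S)S^{1/2}\preceq I/n$. Therefore $S^{-1/2}e$ satisfies the hypotheses of Proposition 1.

Split the first $N$ rounds into $m$ blocks of length $k$. In round $j$ of block $i$, offer $\{0,z_j\}$, where

$$
z_j=\frac{\sigma_j}{\sqrt2}(\mathbf b_i,x_j),\qquad A=\sqrt2\,S^{1/2}\,[\,3a\theta^\top,\ \Theta\,],\qquad a=\frac{S^{1/2}\mu}\rho .
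$$

Here $\theta$ is uniform on $\{\pm1\}^m$, and we pad with a zero coordinate if $d$ is odd. The mean reward of $z_j$ is $\sigma_j\rho\,(3\theta_i+a^\top\Theta x_j)$, and $a^\top\Theta x_j\sim\mathcal N(0,1)$.

Since $\mathbb E\|A\|_F^2\le10qd$, we have $\|A\|_F\le B$ except with probability $1/40$. Also $\max_j|a^\top\Theta x_j|\le3\sqrt\ell$ except with probability $1/40$, and then all mean rewards lie in $[-1,1]$. So the instance is admissible with probability at least $0.95$.

*Step 3 (the signs stay hidden).* Give the learner every $z_j$ and an outcome $Az_j+e_j$ in advance. This can only help, because it can simulate the outcomes of action $0$ itself.

Condition on all entries of $\theta$ except $\theta_i$, subtract their contributions, and multiply the outcomes by $S^{-1/2}$. The result is the model of Proposition 1, with $g_j=3a$ on block $i$ and $g_j=0$ elsewhere. The laws under $\theta_i=\pm1$ are therefore within

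$$
3C\ell\sqrt{k/n}+\tfrac18\le3C\sqrt{\kappa/\ell}+\tfrac18\le\tfrac14
$$

in total variation, for small $\kappa$. Every guess of $\theta_i$ is wrong with probability at least $3/8$.

*Step 4 (regret).* Read the choice of $z_j$ as the guess $\sigma_j$, and the choice of $0$ as the guess $-\sigma_j$. A wrong guess costs at least $\rho$ when $|a^\top\Theta x_j|\le2$, which fails with probability below $0.05$. So in each round, with probability at least $3/8-0.1>1/4$, the instance is admissible and the regret is at least $\rho$. Hence $\operatorname{Reg}^\star\ge N\rho/4\ge c\,\ell^{-7/2}dnr_n$. □

## 6 Instantiation

**Proposition 2 (Four noise laws).** *For each isotropic law below, $S_n=s_n^2I$. The following hold for all $q\ge1$ and $n\ge2$, with absolute constants.*

| noise | $s_n$ | $\mathcal R$ for unit $\mu$ |
|---|---|---|
| Gaussian | $(n-1)^{-1/2}$ | $\Theta(\sqrt{dT})$ |
| uniform on a ball | $\Theta(\min\{n^{-1/2},\sqrt q/n\})$ | $\Theta(\min\{\sqrt{dT},d\sqrt q\})$ |
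| uniform on a cube | $\Theta(1/n)$ | $\Theta(d)$ |
| uniform on a simplex | $O(1/n)$ | $\Theta(d)$ |

*Proof.* By uniqueness, $S_n$ commutes with the orthogonal symmetries of the law. These act irreducibly, so $S_n$ is scalar. The last column follows from the middle one and $\mathcal R\ge d$. The Gaussian case follows from $J(S)=(I+S)^{-1}$.

For noise uniform on a convex body $\mathcal K$, let $Y=e+s\gamma$ with $\gamma$ standard Gaussian, and let $D=\operatorname{dist}(Y,\mathcal K)$. Since $\mathbb E[e\mid Y]\in\mathcal K$, we have $\|\mathbb E[s\gamma\mid Y]\|\ge D$. Taking traces in (1) gives

$$
qs^2/n\ge\mathbb ED^2\qquad\text{at }s=s_n. \tag{13}
$$

*Ball, upper estimate.* The radius is $R=\sqrt{q+2}$. The depth $\eta=R-\|e\|$ satisfies $\Pr(\eta\le t)\asymp\min\{1,t\sqrt q\}$. The radial component $\gamma_1$ of $\gamma$ is standard normal and independent of $e$, and $D\ge s\gamma_1-\eta$. Thus $\mathbb ED^2\ge cs^2\min\{1,s\sqrt q\}$. For $n\ge Cq$, (13) gives $s_n\le C\sqrt q/n$. For smaller $n$, use (6).

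*Ball, lower estimate.* Take any $s$ with $\alpha:=s\sqrt q\le1/2$. We have

$$
\|Y\|-R\le\frac{\|Y\|^2-R^2}{2R}\le-\frac\eta2+s|\gamma_1|+\frac{s^2\|\gamma\|^2}{2R},
$$

so $\mathbb ED\le Cs\alpha$. Moreover,

$$
\int e^{-\operatorname{dist}(y,\mathcal K)/s}dy=\operatorname{vol}(\mathcal K)\int_0^\infty e^{-t}(1+st/R)^q\,dt\le\frac{\operatorname{vol}(\mathcal K)}{1-\alpha}.
$$

Bound the differential entropy $\operatorname{ent}(Y)$ by its cross-entropy against the normalization of this function. De Bruijn's identity and the monotonicity of $J$ then give

$$
\tfrac12s^2\operatorname{tr}J(s^2I)\le\operatorname{ent}(Y)-\operatorname{ent}(e)\le C\alpha .
$$

By monotonicity again, $J(s^2I)\preceq C\max\{1,1/(s\sqrt q)\}I$ for every $s$. Now (3) gives $1/n\le C\max\{s_n^2,s_n/\sqrt q\}$, as required.

*Cube.* The coordinates are independent, so $s_n$ equals its value for the ball with $q=1$.

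*Simplex.* The Gram matrix of the $q+1$ unit facet normals has norm at most $2$. Hence $2D^2$ dominates the sum of the squared facet violations of $Y$. The depth of $e$ below each facet is a $\mathrm{Beta}(1,q)$ variable scaled to variance one, so it is at most $s$ with probability at least $c\min\{1,s\}$. Therefore $\mathbb ED^2\ge cqs^2\min\{1,s\}$. Apply (13) for large $n$ and (6) otherwise. □

**Corollary 1 (Two separations).** *Assume A1–A4 with noise uniform on the cube. Up to powers of $L$:*

*(a) For $q\ge3$ and $\mu=q^{-1/2}(1,\dots,1)$, the minimax regret is $d$, while every learner that sees only $\mu^\top y_t$ has worst-case regret at least $\sqrt{dT}$.*

*(b) For $\mu=(1,0,\dots,0)$ and $\mu=(1,\dots,1)$, the minimax regrets are $d$ and $\min\{T,d\sqrt q\}$. Yet their moduli $\sup\{\mu^\top v:\mathrm{Hel}^2(e,e+v)\le\epsilon\}$ agree within a factor $2$ for all $\epsilon\le1/2$.*

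*Proof.* The vector-feedback rates follow from Theorem 3 and $\|\mu\|_{S_n}\asymp\|\mu\|/n$.

(a) The density of a sum of three independent uniforms vanishes quadratically at its endpoints and has finite Fisher information. Grouping coordinates in threes, Stam's inequality bounds the Fisher information of $\mu^\top e$ by an absolute constant. The scalar problem thus has $S_n\ge c/n$ by (3). Apply Theorem 3 with $q=1$.

(b) Here $\mathrm{Hel}^2(e,e+v)=1-\prod_i(1-|v_i|/\sqrt{12})_+$. The modulus therefore lies between $\sqrt{12}\,\epsilon\|\mu\|_\infty$ and twice that value. □

## 7 Discussion

**What the ellipsoid measures.** Prediction error in all coordinates blurs the next observation, and the information that survives the blur determines the next prediction error. Equation (3) is the balance point. A two-point test varies the mean along one direction and treats the others as known, which is why it misses the factor in Corollary 1(b).

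**What is not claimed.** The round trip in (1) uses the optimal nonlinear inverse and serves to set the smoothing. We prove nothing about the ridge residual as a bonus. The results need a known i.i.d. law and frozen features, so they do not cover the martingale noise or feature drift of Anonymous (2027). The head (4) requires a log-concave integration, and we give no running-time bound. The logarithmic exponents are not optimized.

**Open problems.** (1) Remove the condition $d\ge C\ell^4$. The random inputs of Lemma 4 are unavailable for $d=1$, which is pure location estimation. (2) Determine the regret for adaptively chosen candidates; see Jin (2026) for scalar feedback. (3) Identify the high-dimensional noise classes for which the inverse map in (1) can be learned without losing the rate.

## Reproducibility Statement

There are no experiments. Appendix A states the external results used in the proofs, and Appendix B records the order in which constants are chosen.

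## A Auxiliary Facts

**Fact A.1 (Brascamp and Lieb, 1976).** *Marginals and convolutions of log-concave densities are log-concave. Under a density $e^{-\mathcal V}$ with $\mathcal V\in C^2$ and $\nabla^2\mathcal V\succ0$,*

$$
\operatorname{Var}f\le\mathbb E\big[\nabla f^\top(\nabla^2\mathcal V)^{-1}\nabla f\big].
$$

*By approximation, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ whenever $\mathcal V-\frac12\|\cdot\|^2$ is convex, possibly with infinite values.*

**Fact A.2 (Lovász and Vempala, 2007, Section 5).** *A centered log-concave real variable $X$ of variance at most one has $\Pr(|X|>t)\le e^{1-t}$. A centered isotropic log-concave density $p$ on $\mathbb R^q$ has $p(x)\ge e^{-Cq}\sup p$ for $\|x\|\le1/9$.*

**Fact A.3 (Matrix Bernstein).** *Let $X_i$ be independent $D\times D$ matrices with $0\preceq X_i\preceq RI$ and $\sum_i\mathbb EX_i\preceq I$. For $0<t\le1$,*

$$
\Pr\Big(\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{\rm op}\ge t\Big)\le2D\,e^{-t^2/(3R)}.
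$$

*Proof.* The centered summands have norm at most $R$, and their total variance is at most $\sum_i\mathbb EX_i^2\preceq RI$. Apply Theorem 1.4 of Tropp (2012) to both signs. □

**Fact A.4 (Weighted divergence).** *Let $e^{-\mathcal V}$ be a smooth log-concave density with bounded $\nabla^2\mathcal V$, and let $v$ be a smooth bounded vector field with bounded derivatives. Put $\partial^*v=\langle\nabla\mathcal V,v\rangle-\operatorname{div}v$. Then $\mathbb E\langle v,\nabla\phi\rangle=\mathbb E[\phi\,\partial^*v]$ for smooth $\phi$ such that $\phi$ and $\nabla\phi$ have polynomial growth, and*

$$
\mathbb E(\partial^*v)^2=\mathbb E\,v^\top\nabla^2\mathcal V\,v+\mathbb E\operatorname{tr}\big((\nabla v)^2\big).
$$

*Proof.* The first identity is integration by parts. Apply it with $\phi=\partial^*v$, using $\partial_i\partial^*v=(\nabla^2\mathcal V\,v)_i+\partial^*(\partial_iv)$. A second application gives $\sum_i\mathbb E[v_i\,\partial^*(\partial_iv)]=\sum_{i,k}\mathbb E[\partial_iv_k\,\partial_kv_i]$. □

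**Fact A.5 (Gaussian smoothing; Anderson, 1982; Stam, 1959).** *In the notation of Section 3, $\bar Y_s=Y(u_1-s)$ solves $d\bar Y_s=-\nabla V_{u_1-s}(\bar Y_s)\,ds+d\bar W_s$ for $0\le s<u_1$, with $\bar W$ a Brownian motion in the filtration of $\bar Y$. De Bruijn's identity is $\frac d{du}\operatorname{ent}(Y(u))=\frac12\operatorname{tr}J(uI)$. Stam's inequality says that the reciprocal Fisher information of a sum of independent real variables is at least the sum of the reciprocals.*

## B Constants and Conditions

| object | role | where |
|---|---|---|
| $S_n,\ r_n,\ \mathcal R$ | ellipsoid, reward accuracy, regret benchmark | (1), (2) |
| $L,\ \ell$ | logarithms in the upper and lower bounds | §2.1 |
| $C_0$, then $C_1$ | anchor width, then leverage threshold | Lemma 3 |
| $C_2$, then $\kappa_0$ | finest smoothing scale, then incoherence level | Proposition 1 |
| $\kappa\le\kappa_0$, then the constant in A4 | block length, then minimum feature dimension | Theorem 3 |
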